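# Sequential Lifting Pursuit: Uniform Low-Rank Recovery in Time $n^{1+\delta}\,\mathrm{poly}(r)$

Claude

*Autonomous unpublished manuscript*

**Abstract—** We carry recovery from sparse sketches over from sparse vectors to low-rank matrices. Fix $\epsilon,\delta>0$. For all $r\le n$ there is one linear map, with the optimal number $O(rn)$ of measurements, that works for *every* $n\times n$ matrix $X$. From the measurements, a deterministic decoder finds a rank-$r$ matrix whose nuclear-norm error is at most $1+\epsilon$ times the best possible, plus $2^{-T}\|X\|_*$. Encoding takes $O(\mathrm{nnz}(X)+n^{1+\delta}\mathrm{poly}(r))$ operations. Decoding takes $O(Tn^{1+\delta}\mathrm{poly}(r))$, far fewer than the $n^2$ entries of $X$ when $r$ and $T$ are at most a small power of $n$. A variant with $n^{1+\delta}\mathrm{poly}(r)$ measurements uses each entry only $O(1)$ times. The maps come from a probabilistic construction, and costs are counted in exact real arithmetic.

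## I. Introduction

Sparse matrices give efficient schemes for recovering a vector $x$ from a short linear sketch. Berinde and Indyk's Sequential Sparse Matching Pursuit (SSMP) [1] is a representative example. Its sketch has optimal length and is cheap to compute, and its decoder is fast. Its guarantee is also *uniform*: one measurement matrix serves all signals, with $\ell_1$ error proportional to that of the best $k$-sparse approximation. All of this rests on the fact that expander graphs nearly preserve the $\ell_1$ norm of sparse vectors, a property known as RIP-1 [2].

For a matrix $X\in\mathbb R^{n\times n}$, rank takes the place of sparsity and the nuclear norm $\|\cdot\|_*$ takes the place of $\ell_1$. The corresponding goal is a rank-$r$ matrix $X^*$ with

$$\|X-X^*\|_*\le C\,\mathrm{tail}_r(X),\qquad \mathrm{tail}_r(X)=\min_{\mathrm{rank}\,X'\le r}\|X-X'\|_* .\tag{1}$$

Dense random maps achieve (1) uniformly with $O(rn)$ measurements [3], [4]. However, every uniform scheme for (1) that we know of spends $\Omega(n^2)$ time on decoding, even for $r=1$, although the sketch and the factored answer have size $O(rn)$. Sparse randomized sketches [9] are much faster, but they succeed only for a matrix chosen independently of the sketch.

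We show that uniformity is compatible with this kind of speed. Our scheme uses $O(rn)$ measurements and has approximation factor $1+\epsilon$. Apart from a term $n^{1+\delta}\mathrm{poly}(r)$, it encodes in time proportional to the number $\mathrm{nnz}(X)$ of nonzero entries. The decoder, called *Sequential Lifting Pursuit*, is deterministic. Each of its iterations takes $n^{1+\delta}\mathrm{poly}(r)$ time and halves an additive error term.

The main ingredient is a matrix counterpart of RIP-1. Cut a vector into $q$ slices, permute each slice at random, and add the slices with the signs of a row of the Hadamard matrix. Applying the resulting maps to both sides of $X$ gives $O(q)$ matrices of side $n/q$. We prove that, for every low-rank $X$, these matrices have on average nearly the same singular values as $X$. After a constant number of such rounds the matrices are small enough to handle directly. The decoder then undoes the rounds one at a time, keeping all large matrices in factored form.

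### A. Related work

**Sparse recovery.** Our outer loop follows SSMP [1]: estimate the residual, add the estimate, and threshold. Claim 8 below also uses the device in [1] of separating the neighbors that a coordinate owns from those it shares. Recursive reduction of the dimension was used for sublinear-time uniform recovery of vectors by Porat and Strauss [14]; see also [15].

**Uniform low-rank recovery.** Nuclear-norm minimization [3], [4] and greedy methods [5], [6] succeed under a restricted isometry property in the Frobenius norm. Random Pauli measurements have this property [7]. Forbes and Shpilka [8] construct explicit sparse measurements for matrices of exactly low rank, without a guarantee of the form (1). Low-rank recovery is also used in streaming against adversaries who see the algorithm's state; see [13].

**Fast low-rank approximation.** Input-sparsity time is achieved by the randomized algorithms of Clarkson and Woodruff [9] and, for Schatten norms, of Li and Woodruff [10]. Frequent Directions [11] is deterministic, but it is not a linear sketch and takes at least quadratic time. Universal sparsifiers [12] give deterministic approximations of matrices with bounded entries, with additive error of order at least $\epsilon n$.

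**Embeddings.** Hashing an entry by the sum of a row label and a column label is due to Pagh [16]. Applying a small embedding block by block is the method of Indyk and Szarek [17]. Related notions include trace-norm dimension reduction [18], universal subspace error correction [19], and rank condensers [20]. To analyze our sparse maps we use strong convergence of random permutations [21], in the quantitative form of [22]. That theorem concerns one fixed operator. We make it uniform over exponentially many operators by combining concentration of measure with vertex expansion.

## II. Preliminaries

### A. Matrix norms

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, extended by zeros. We use the operator norm $\|X\|$, the Frobenius norm $\|X\|_F$, the nuclear norm $\|X\|_*=\sum_i\sigma_i(X)$, and the Ky Fan norms $\|X\|_{(k)}=\sum_{i\le k}\sigma_i(X)$.

We need the following standard facts.

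- $\|LM^\top\|_*\le\|L\|_F\|M\|_F$.
- $|\langle G,X\rangle|\le\|X\|_{(k)}$ whenever $\|G\|\le1$ and $\mathrm{rank}\,G\le k$.
- Weyl's inequality: $\sigma_{i+j-1}(X+Y)\le\sigma_i(X)+\sigma_j(Y)$.
- The Powers–Størmer inequality [24]: $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$ for positive semidefinite $P,Q$.

### B. Random permutations and Gaussian maps

*Fact A (Chen, Garza-Vargas, Tropp and van Handel [22]):* Let $f$ be a self-adjoint noncommutative polynomial of degree $\ell$ in $g\ge2$ unitary variables and their adjoints, with $p\times p$ matrix coefficients. Suppose that $f$ has norm at most $K\ge1$ under every substitution of unitaries. Let $\|f\|_{\rm free}$ be its norm at the generators of the free group $F_g$, acting on $\ell_2(F_g)$ by left multiplication. Let $f_N$ be its value at independent uniform $N\times N$ permutation matrices, restricted to the orthogonal complement of the all-ones vector. Then

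$$\Pr\big[\|f_N\|>\|f\|_{\rm free}+1\big]=O\Big(\frac pN\,(K\ell\log g)^8\log(eK)\Big),$$

with an absolute implied constant.

*Fact B (Maurey's martingale bound [23]):* Consider $g$ independent uniform permutations of $[N]$. Let $\phi$ be a function of them that is 1-Lipschitz for the total Hamming distance. Then each of the events $\phi\ge\mathbb E\phi+t$ and $\phi\le\mathbb E\phi-t$ has probability at most $\exp(-t^2/(8gN))$.

*Fact C (Gordon [25], applied to the nuclear-norm ball):* There is an absolute constant $c_1$ such that a standard Gaussian map $\Gamma:\mathbb R^{N\times N}\to\mathbb R^{m_0}$ satisfies, with probability at least $0.99$,

$$\|W\|_F\le c_1\sqrt{N/m_0}\,\|W\|_*\quad\text{for all }W\in\ker\Gamma .$$

### C. Notation

We write $H_k[X]$ for the singular value decomposition of $X$ truncated to $k$ terms, and $\mathbb E_t$ for the uniform average over a finite index set.

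Time means the number of real arithmetic operations and table lookups. An exact singular value decomposition of a $p\times p$ matrix is charged $O(p^3)$. From here on, constants in $O(\cdot)$ may depend on $\epsilon$ and $\delta$ only. The exponent $c_0$ below is absolute.

## III. Formal statement of the results

Fix $\epsilon,\delta\in(0,1)$ and integers $1\le r\le n$.

**Theorem 1:** There is a linear map $S:\mathbb R^{n\times n}\to\mathbb R^m$, with $m=O(n^{1+\delta}r^{c_0})$, whose matrix has entries in $\{0,\pm1\}$ and $O(1)$ nonzeros per column. There is also a norm $\|\cdot\|_S\le\|\cdot\|_1$ on $\mathbb R^m$ such that the following hold.

(a) Every $X$ satisfies $\|SX\|_S\le\|X\|_*$. If $\mathrm{rank}\,X\le r$, then also $\|SX\|_S\ge(1-\epsilon)\|X\|_*$.

(b) For every $X$, $\mu$ and integer $T\ge1$, a deterministic algorithm given $SX+\mu$ returns the factors of a matrix $X^*$ of rank at most $r$ with

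$$\|X-X^*\|_*\le(1+\epsilon)\,\mathrm{tail}_r(X)+O(\|\mu\|_S)+2^{-T}\|X\|_* .$$

Its running time is $O(Tn^{1+\delta}r^{c_0})$.

**Theorem 2:** There is a linear map $\Phi$ on $\mathbb R^{n\times n}$ with $O(rn)$ outputs that can be evaluated in time $O(\mathrm{nnz}(X)+n^{1+\delta}r^{c_0})$. For every $X$ and integer $T\ge1$, a deterministic algorithm given $\Phi X$ returns the factors of a matrix $X^*$ of rank at most $r$ with

$$\|X-X^*\|_*\le(1+\epsilon)\,\mathrm{tail}_r(X)+2^{-T}\|X\|_* .$$

Its running time is $O(Tn^{1+\delta}r^{c_0})$.

Each map is specified by a table of $O(n^\delta r^{c_0})$ numbers, which the encoder and decoder are given. With probability at least $0.9$, a random table is good for all inputs at once.

**Corollary 3:** Given a good table for Theorem 1, a matrix can be sketched under arbitrary additive updates to its entries, with $O(1)$ worst-case time per update and $O(n^{1+\delta}r^{c_0})$ counters. The guarantee of Theorem 1(b) holds at all times, even if the updates are chosen with full knowledge of the table.

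The number of measurements in Theorem 2 is optimal up to a constant. Indeed, the map must be injective on the $rn$-dimensional space of matrices supported on the first $r$ rows.

The nuclear norm is also the only Schatten norm for which such a theorem can hold, by an argument familiar from the vector case [26]. For any map with $m$ outputs, a trace computation gives a single-entry unit matrix $e$ and a kernel element $W$ with $\|W-e\|_F\le\sqrt m/n$. The decoder cannot distinguish $W$ from $0$. Guarantee (1) in the Schatten $p$-norm therefore forces $\|W-e\|_p\ge1/(C+1)$. For fixed $C$, this gives $m=\Omega(n^{3-2/p})$ when $1<p\le2$, and $m=\Omega(n^2)$ when $p\ge2$.

## IV. Algorithm

**One round of the sketch.** Let $q\ge2$ and $N$ be powers of two, let $\Omega=\mathbb F_2^{\log_2q}$, and let $d\le N$. For $c\in[d]$ and $h\in\Omega$, choose independent uniform permutations $\pi_{c,h}$ of $[N]$, with permutation matrices $\Pi_{c,h}$. Fix mutually orthogonal vectors $\chi_1,\dots,\chi_d\in\{\pm1\}^N$.

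Write $u\in\mathbb R^{qN}$ as a list of slices $u_h\in\mathbb R^N$. For $t=(a,c,\omega)\in[d]\times[d]\times\Omega$, define

$$A_tu=\sum_{h\in\Omega}(-1)^{\omega\cdot h}\,\Pi_{c,h}\,\mathrm{diag}(\chi_a)\,u_h .$$

Orthogonality of characters gives

$$\mathbb E_t\,A_t^\top A_t=I.\tag{2}$$

The central property of these maps is proved in Section V.

**Lemma 4:** For every $d\ge10$ there is a constant $C_d$ with the following property. If $R\ge1$ and $N\ge C_d(qR)^{10}$, then with probability at least $0.99$, every matrix $U$ with $qN$ rows and at most $R$ columns satisfies

$$\mathbb E_t\big\|U^\top(A_t^\top A_t-I)U\big\|_*\le\xi\|U\|_F^2,\qquad \xi=62/\sqrt d .\tag{3}$$

If the length of a vector is a multiple of $qN$, we apply $A_t$ to each block of $qN$ coordinates, and still call the map $A_t$. Identity (2) is unchanged. Inequality (3) persists by the triangle inequality over the blocks of rows of $U$.

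**Parameters.** Let $D_0=\lceil c_0/\delta\rceil$, $\alpha=\epsilon/16$, $k_0=r$ and $\Lambda_0=1$. For $j=0,\dots,D_0-1$, set

$$\beta_j=\frac1{\lceil21D_0\Lambda_j/\alpha\rceil},\qquad \Lambda_{j+1}=\frac{10\Lambda_j}{\beta_j},\qquad k_{j+1}=2^{1/\beta_j^2}k_j .$$

Put $\Lambda=\Lambda_{D_0}$, $\bar\beta=\min_j\beta_j$ and $R=2k_{D_0}/\bar\beta^2$. Choose $d\ge10$ so that $2\sqrt\xi\le\bar\beta^2/2$. Then $d,\Lambda=O(1)$ and $R=O(r)$, and

$$2\sqrt\xi+k_{j+1}/R\le\beta_j^2\quad\text{for all }j<D_0.\tag{4}$$

Let $q$ be the least power of two that is at least $\max(2,n^{1/D_0})$, and let $N_0=C_d(qR)^{10}$.

If $n<qN_0$, set $D=0$ and $N=n$, so that no rounds are performed. Otherwise let $D\le D_0$ be the largest integer with $N_0q^D\le n$, and let $N$ be the least power of two with $Nq^D\ge n$. Then $N_0\le N<2qN_0$, and we fix permutations satisfying (3).

We pad $X$ with zeros so that $n=Nq^D$, which at most doubles $n$. Removing the padding from the output increases neither its rank nor its error.

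**The tree of sketches.** Set $X_\emptyset=X$. For a sequence $\tau$ of fewer than $D$ indices, set

$$X_{\tau t}=A_tX_\tau A_t^\top .$$

Depth $j$ has $(d^2q)^j$ matrices, each of side $n/q^j$. In particular, there are $O(n/N)$ *leaves* at depth $D$, each of side $N$.

The map $S$ stores the leaves in a Hadamard basis, as explained in Section IV-A. The map $\Phi$ stores $\Gamma X_\tau$ for every leaf $\tau$, where $\Gamma$ is a fixed map from Fact C with

$$m_0=\big\lceil9c_1^2\,k_{D_0}N\Lambda^2/\alpha^2\big\rceil=O(rN).$$

Thus $\Phi$ has $O(rn)$ outputs.

**The decoder.** The algorithm is shown in Fig. 1. Each iteration starts by estimating the leaves of the residual $\Delta=X-X^i$. For Theorem 1, we subtract the leaves of $X^i$ from the noisy leaves of $X$. For Theorem 2, subtraction gives $\Gamma\Delta_\tau$. We then take a solution $Y_\tau$ of $\Gamma Y_\tau=\Gamma\Delta_\tau$ whose nuclear norm is at most twice the minimum.

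> **Main loop**
> 1) Set $X^0=0$.
> 2) For $i=0,\dots,T-1$:
>     - a) Estimate each leaf $\Delta_\tau$ of $\Delta=X-X^i$ by a matrix $Y_\tau$.
>     - b) For $j=D-1,\dots,0$ and each $\tau$ of length $j$, set $Y_\tau=\mathrm{Lift}\big((Y_{\tau t})_t;\,k_j,\beta_j\big)$.
>     - c) Set $X^{i+1}=H_r[X^i+Y_\emptyset]$.
> 3) Output the last iterate as $X^*$.
>
> **Lift**$\big((Y_t)_t;\,k,\beta\big)$
> 1) Let $P$ be the orthogonal projection onto $\sum_tA_t^\top\mathrm{range}(Y_t)$, and $Q$ the orthogonal projection onto $\sum_tA_t^\top\mathrm{range}(Y_t^\top)$.
> 2) On matrices $Z=PZQ$, define $F(Z)=\mathbb E_t\|Y_t-A_tZA_t^\top\|_{(k)}+\beta^2\|Z\|_*$. Find such a $Z$ with $F(Z)\le\min F+\beta^2F(0)$.
> 3) Return $H_{k+k/\beta}[Z]$.

Fig. 1. Sequential Lifting Pursuit.

### A. Implementation and the running time

Fix $a$ and $c$. Consider an entry of $X$ whose row and column have slice labels $h$ and $h'$. It contributes to exactly one entry of $A_{a,c,\omega}XA_{a,c,\omega}^\top$. The position of that entry is independent of $\omega$, and the sign depends on $\omega$ only through $(-1)^{\omega\cdot(h+h')}$. Hence

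$$A_{a,c,\omega}XA_{a,c,\omega}^\top=\sum_{g\in\Omega}(-1)^{\omega\cdot g}\,S_{a,c,g}(X),$$

where each entry of $X$ occurs, with a sign, in one entry of just one of the matrices $S_{a,c,g}(X)$.

Let $SX$ list the entries of all $D$-fold compositions of the maps $S_{a,c,g}$. Each column of $S$ has $d^{2D}=O(1)$ nonzeros, which are located by $O(1)$ table lookups. The number of rows is $d^{2D}nN$.

A Walsh–Hadamard transform over $\Omega^D$ turns $SX$ into the leaves $(X_\tau)$. For any $y\in\mathbb R^m$, let $(\hat y_\tau)$ be the result of the same invertible transform, and define

$$\|y\|_S=\mathbb E_\tau\|\hat y_\tau\|_* .$$

Standard basis vectors have norm at most 1, so $\|y\|_S\le\|y\|_1$.

To evaluate $\Phi$, compute $SX$, transform it, and apply $\Gamma$ to each leaf. Since $N=O(q^{11}r^{10})$, this takes time $O(\mathrm{nnz}(X)+n\,\mathrm{poly}(q,r))$.

The decoder keeps every matrix above the leaves in factored form. It obtains the leaves of $X^i$ by passing the two factors down the tree. For Theorem 2, each $Y_\tau$ is found in $\mathrm{poly}(N,r)$ time by projected subgradient descent, started at the solution of least Frobenius norm.

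Now consider a call to Lift whose output has side $n'$. It has $d^2q$ inputs, each of rank $O(N+r)$. The ranks of $P$ and $Q$ are therefore at most some $p=O(\mathrm{poly}(q,r))$. In time $O(n'\mathrm{poly}(q,r))$ we compute orthonormal bases for their ranges. Within the same bound we compute, for each $t$, bases for

$$A_t\,\mathrm{range}(P)+\mathrm{range}(Y_t)\quad\text{and}\quad A_t\,\mathrm{range}(Q)+\mathrm{range}(Y_t^\top).$$

In these bases, $F$ involves only matrices of side $O(p)$.

The function $F$ is convex. By (5) below it is $2\sqrt p$-Lipschitz in the Frobenius norm, and its minimizers have Frobenius norm at most $F(0)/\beta^2$. Thus $O(p/\beta^8)$ subgradient steps reach the required accuracy.

The sides of all matrices in the tree sum to $O(n)$. So one iteration takes time $O(n(qr)^{c_0})$ for an absolute constant $c_0$, which we take large enough to cover the other polynomial bounds above and the table size. Our choice of $D_0$ gives $q^{c_0}=O(n^\delta)$. This proves the size and time bounds in both theorems.

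### B. Correctness

By (2) and Cauchy–Schwarz, $\mathbb E_t\|A_tu\|_2\|A_tv\|_2\le1$ for unit vectors $u,v$. Summing over a singular value decomposition gives

$$\mathbb E_t\|A_tXA_t^\top\|_*\le\|X\|_*\quad\text{for all }X.\tag{5}$$

One round also preserves the leading singular values of an arbitrary matrix.

**Lemma 5:** For every $X$ and every $k\le R$,

$$\Big|\,\mathbb E_t\|A_tXA_t^\top\|_{(k)}-\|X\|_{(k)}\Big|\le\big(2\sqrt\xi+k/R\big)\|X\|_* .$$

*Proof:* First suppose that $\mathrm{rank}\,X\le R$. Take a compact singular value decomposition $X=U\Sigma V^\top$, and put $L=U\Sigma^{1/2}$ and $M=V\Sigma^{1/2}$. Then $\|L\|_F^2=\|M\|_F^2=\|X\|_*$.

The polar decomposition gives $A_tL=U_t(L^\top A_t^\top A_tL)^{1/2}$. Here $U_t$ can be chosen with orthonormal columns, because $N\ge R$. By Powers–Størmer and (3),

$$\mathbb E_t\|A_tL-U_t\Sigma^{1/2}\|_F^2\le\mathbb E_t\|L^\top(A_t^\top A_t-I)L\|_*\le\xi\|X\|_* .$$

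Define $V_t$ from $M$ in the same way. Then

$$A_tXA_t^\top-U_t\Sigma V_t^\top=(A_tL-U_t\Sigma^{1/2})(A_tM)^\top+U_t\Sigma^{1/2}(A_tM-V_t\Sigma^{1/2})^\top .$$

By (2) and Cauchy–Schwarz, the right side has average nuclear norm at most $2\sqrt\xi\,\|X\|_*$. The matrix $U_t\Sigma V_t^\top$ has the same singular values as $X$. This proves the lemma for rank at most $R$, without the term $k/R$.

For general $X$, split the singular value decomposition into consecutive groups of $R$ terms, $X=X_{[1]}+X_{[2]}+\cdots$. We have $\|X_{[1]}\|_{(k)}=\|X\|_{(k)}$, and $\|X_{[i]}\|_{(k)}\le(k/R)\|X_{[i-1]}\|_*$ for $i\ge2$. Apply the first case to each group and use the triangle inequality. ■

A round does not increase rank. So by (4) and Lemma 5 with $k=r$, each round loses at most a fraction $\beta_0^2\le\epsilon/D_0$ of the nuclear norm of a matrix of rank at most $r$. Together with (5), this proves Theorem 1(a).

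The next lemma, proved in Section VI, shows that Lift undoes one round.

**Lemma 6:** Let $1/\beta$ be a positive integer, let $k'=2^{1/\beta^2}k$, and assume that $2\sqrt\xi+k'/R\le\beta^2$. For any matrices $\Delta$ and $(Y_t)$, put $\eta=\mathbb E_t\|Y_t-A_t\Delta A_t^\top\|_{(k')}$. Then $Y=\mathrm{Lift}((Y_t);k,\beta)$ satisfies

$$\|\Delta-Y\|_{(k)}\le21\beta\|\Delta\|_*+10\eta/\beta .$$

Thresholding converts a Ky Fan error bound into a nuclear-norm bound.

**Lemma 7:** For all $X$ and $Y$,

$$\|X-H_r[Y]\|_*\le\mathrm{tail}_r(X)+4\|X-Y\|_{(r)} .$$

*Proof:* Let $P$ and $Q$ project onto the top $r$ left and right singular vectors of $Y$, and let $\theta=\|X-Y\|_{(r)}$. Since $H_r[Y]=PY=YQ$,

$$X-H_r[Y]=P(X-Y)+(I-P)(X-Y)Q+(I-P)X(I-Q).$$

Each of the first two terms has nuclear norm at most $\theta$. Averaging $X$ with $(2P-I)X(2Q-I)$ shows that

$$\|PXQ\|_*+\|(I-P)X(I-Q)\|_*\le\|X\|_* .$$

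Also $\|PXQ\|_*\ge\|Y\|_{(r)}-\theta\ge\|X\|_{(r)}-2\theta$. Hence the third term has nuclear norm at most $\mathrm{tail}_r(X)+2\theta$. ■

*Proof of Theorems 1(b) and 2:* Fix an iteration, with residual $\Delta$. Let $\eta_j$ be the average of $\|Y_\tau-\Delta_\tau\|_{(k_j)}$ over the nodes of depth $j$. By (5), the average of $\|\Delta_\tau\|_*$ at any depth is at most $\|\Delta\|_*$. Lemma 6 and (4) therefore give

$$\eta_j\le21\beta_j\|\Delta\|_*+10\eta_{j+1}/\beta_j .$$

Multiplying by $\Lambda_j$ yields $\Lambda_j\eta_j\le(\alpha/D_0)\|\Delta\|_*+\Lambda_{j+1}\eta_{j+1}$. Summing over $j<D$,

$$\|\Delta-Y_\emptyset\|_{(r)}\le\alpha\|\Delta\|_*+\Lambda\eta_D .\tag{6}$$

In Theorem 1 we have $\eta_D\le\|\mu\|_S$. In Theorem 2, the matrix $Y_\tau-\Delta_\tau$ lies in $\ker\Gamma$ and has nuclear norm at most $3\|\Delta_\tau\|_*$. Fact C then gives

$$\|Y_\tau-\Delta_\tau\|_{(k_D)}\le\sqrt{k_D}\,\|Y_\tau-\Delta_\tau\|_F\le(\alpha/\Lambda)\|\Delta_\tau\|_* ,$$

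so $\Lambda\eta_D\le\alpha\|\Delta\|_*$.

In both cases, with $\mu=0$ in the second, (6) and Lemma 7 imply

$$\|X-X^{i+1}\|_*\le\mathrm{tail}_r(X)+\tfrac\epsilon2\|X-X^i\|_*+4\Lambda\|\mu\|_S .$$

Iterating this and using $1/(1-\epsilon/2)\le1+\epsilon$ proves both error bounds. ■

## V. Proof of Lemma 4

We may take $N$ as large as needed in terms of $d$, by increasing $C_d$. Until the last step we omit the signs $\chi_a$, and write $A_{c,\omega}u=\sum_h(-1)^{\omega\cdot h}\Pi_{c,h}u_h$.

Let $\Psi=(\Psi_{c,\omega})$ be a family of real symmetric $R\times R$ matrices of norm at most 1. Define

$$M(\Psi)=\sum_{c=1}^dM_c,\qquad M_c=\mathbb E_\omega\,(A_{c,\omega}^\top A_{c,\omega}-I)\otimes\Psi_{c,\omega}.$$

Pad $U$ to $R$ columns and regard it as a vector $u\in\mathbb R^{qN}\otimes\mathbb R^R$. Duality between the nuclear and operator norms gives

$$\mathbb E_{c,\omega}\big\|U^\top(A_{c,\omega}^\top A_{c,\omega}-I)U\big\|_*=\frac1d\max_\Psi\,\langle u,M(\Psi)u\rangle .\tag{7}$$

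Put $\hat\Psi_c(g)=\mathbb E_\omega(-1)^{\omega\cdot g}\Psi_{c,\omega}$. Then

$$M_c=\sum_{h\ne h'}e_he_{h'}^\top\otimes\Pi_{c,h}^\top\Pi_{c,h'}\otimes\hat\Psi_c(h+h').\tag{8}$$

The block matrix $[\hat\Psi_c(h+h')]_{h,h'}$ is orthogonally similar to $\bigoplus_\omega\Psi_{c,\omega}$. After its diagonal blocks are removed, its norm is at most 2. The operator $M_c$ is obtained from it by tensoring with the identity and conjugating by $\bigoplus_h\Pi_{c,h}$. Hence $\|M_c\|\le2$. This bound remains valid when arbitrary unitaries replace the permutations.

Call a pair $(h,x)\in\Omega\times[N]$ a *point*. For each *color* $c$ and each $y\in[N]$, the set $\{(h,x):\pi_{c,h}(x)=y\}$ is a *cell* of color $c$. Every point lies in one cell of each color. By (8), $M_c$ connects only distinct points in a common cell of color $c$.

**Claim 8:** Let $B$ be a set of points. Suppose that each cell is *owned* by at most one of its points, and that every point of $B$ owns all but at most $\kappa$ of its $d$ cells. Then the principal submatrix of $M(\Psi)$ on $B$ has norm at most $4\sqrt{\kappa d}$.

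*Proof:* Let $u$ be a unit vector supported on $B$. Write $u=u_c^++u_c^-$, where $u_c^+$ is the part on the points that own their cell of color $c$. No two such points share a cell of that color, so $\langle u_c^+,M_cu_c^+\rangle=0$. Consequently

$$|\langle u,M_cu\rangle|=|\langle u_c^-,M_cu\rangle+\langle u_c^+,M_cu_c^-\rangle|\le4\|u_c^-\|_2 .$$

Since $\sum_c\|u_c^-\|_2^2\le\kappa$, the claim follows by Cauchy–Schwarz. ■

Let $J$ be the orthogonal projection onto the vectors that are constant on each slice; we use the same letter for $J\otimes I_R$. It commutes with $M(\Psi)$. By (8), the operator $M^0(\Psi)=M(\Psi)J$ does not depend on the permutations, and its norm is at most $2d$. Put $M^\perp(\Psi)=M(\Psi)-M^0(\Psi)$.

**Claim 9:** For each fixed $\Psi$, we have $\|M^\perp(\Psi)\|\le5\sqrt d$ with probability at least $1/2$.

*Proof:* Equation (8) expresses $M(\Psi)$ as a self-adjoint polynomial of degree 2 in $dq$ permutations, with coefficients of side $qR$. Its norm is at most $2d$ under every unitary substitution.

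Substitute the generators $s_{c,h}$ of the free group. The points are now the pairs $(h,x)\in\Omega\times F_{dq}$, and $(h,x)$ lies in the cell of color $c$ labeled $s_{c,h}x$.

The incidence graph of points and cells is a forest. To see this, consider a cycle through slices $h_0,\dots,h_\ell$ and colors $c_1,\dots,c_\ell$. It would give the relation

$$s_{c_\ell,h_\ell}^{-1}s_{c_\ell,h_{\ell-1}}\cdots s_{c_1,h_1}^{-1}s_{c_1,h_0}=1 .$$

Consecutive slices differ, and so do consecutive colors. The word is therefore nonempty and reduced, a contradiction.

Root each tree at a point, and let each cell be owned by its parent. Every point then owns all but at most one of its cells. The proof of Claim 8 applies to this infinite system and bounds the free norm by $4\sqrt d$.

By Fact A, the probability that $\|M^\perp(\Psi)\|>4\sqrt d+1$ is at most a function of $d$ times $qR\log^8(dq)/N$. This is below $1/2$ when $C_d$ is large. ■

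The failure probability in Fact A is far too large for a union bound over $\Psi$. We will show that any failure is confined to a small set of points, and handle that set by expansion.

**Claim 10:** With probability at least $0.995$, the following holds for every $\Psi$ and every set $B$ of at most $N^{0.8}$ points: the principal submatrix of $M(\Psi)$ on $B$ has norm at most $12\sqrt d$.

*Proof:* Fix $s\le N^{0.8}$ points and reveal their $ds$ cells one at a time. Given the past, each revealed cell repeats an earlier one with probability at most $s/(N-s)\le2N^{-0.2}$.

If the points meet fewer than $(d-9)s$ cells, there are at least $9s$ repeats. Since $q\le N^{0.1}$, the probability that this happens for some set is at most

$$\sum_{s\ge1}(qN)^s\,2^{ds}\,(2N^{-0.2})^{9s}\le\sum_{s\ge1}\big(2^{d+9}N^{-0.7}\big)^s\le0.005 .$$

Outside this event, Hall's theorem assigns to each point of $B$ exactly $d-9$ of its cells, with no cell assigned twice. Apply Claim 8 with $\kappa=9$. ■

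**Claim 11:** With probability at least $0.99$, we have $\|M^\perp(\Psi)\|\le60\sqrt d$ for all $\Psi$ simultaneously.

*Proof:* Fix $\Psi$. Let $\phi(\pi)$ be the Hamming distance from the tuple $\pi=(\pi_{c,h})$ to the set of tuples satisfying the bound of Claim 9.

Since $\Pr[\phi=0]\ge1/2$, the lower tail in Fact B gives $\mathbb E\phi\le\sqrt{8dqN}\le N^{0.6}$. The upper tail then gives

$$\Pr\big[\phi>2N^{0.6}\big]\le\exp\big(-N^{0.2}/(8dq)\big).$$

The families $\Psi$ form the unit ball of a normed space of dimension at most $dqR^2$. This ball has a $\frac12$-net of size at most $5^{dqR^2}$. Because $N^{0.2}\ge C_d^{0.2}q^2R^2$, a union bound shows that, with probability at least $0.995$, we have $\phi\le2N^{0.6}$ for every member of the net. Assume this event and the event of Claim 10.

Fix $\Psi$ in the net, and let $\pi'$ be a nearest tuple satisfying the bound of Claim 9. Let $B$ be the set of points $(h,x)$ with $\pi_{c,h}(x)\ne\pi'_{c,h}(x)$ for some $c$. Then $|B|\le2N^{0.6}$. Let $P_B$ be the coordinate projection onto $B$.

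Between points outside $B$, the entries of $M^\perp$ are the same under $\pi$ and $\pi'$. Hence

$$\|(I-P_B)M^\perp(I-P_B)\|\le5\sqrt d .$$

The rows of $M$ indexed by $B$ are supported on the union of the cells that meet $B$. This union contains $B$ and has at most $dq|B|\le N^{0.8}$ points. Claim 10 therefore gives $\|P_BM\|\le12\sqrt d$. Moreover,

$$\|P_BM^0\|\le2d\,\|P_BJ\|\le2d\sqrt{|B|/N}\le\sqrt d/2 .$$

Combining these estimates,

$$\|M^\perp\|\le\|(I-P_B)M^\perp(I-P_B)\|+2\|P_BM^\perp\|\le30\sqrt d .$$

The operator $M^\perp(\Psi)$ is linear in $\Psi$. Passing from the net to the whole ball therefore costs at most a factor of 2. ■

By Claim 11, the left side of (7) is at most

$$\frac{60}{\sqrt d}\|U\|_F^2+2\|JU\|_F^2 .$$

It remains to restore the signs. Let $\Theta_a=I_q\otimes\mathrm{diag}(\chi_a)$. Apply the last bound to $\Theta_aU$ and average over $a$.

The projections $\Theta_aJ\Theta_a$ have mutually orthogonal ranges, because the vectors $\chi_a$ are orthogonal. Thus $\mathbb E_a\|J\Theta_aU\|_F^2\le\|U\|_F^2/d$. The total is at most $(60/\sqrt d+2/d)\|U\|_F^2$, which proves (3). ■

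## VI. Proof of Lemma 6

Put $\nu=\|\Delta\|_*$. We first show that the subspaces chosen by Lift nearly contain the leading part of $\Delta$.

The index ranges $(2^ik,2^{i+1}k]$ for $0\le i<1/\beta^2$ are disjoint. So some $\ell=2^ik\le k'$ satisfies

$$\sigma_{\ell+1}(\Delta)+\dots+\sigma_{2\ell}(\Delta)\le\beta^2\nu .$$

Write $\Delta=\Delta'+\Delta''$, where $\Delta'=H_\ell[\Delta]=\sum_{i\le\ell}\sigma_iu_iv_i^\top$. Then $\|\Delta''\|_{(\ell)}\le\beta^2\nu$, and Lemma 5 gives

$$\mathbb E_t\|A_t\Delta''A_t^\top\|_{(\ell)}\le2\beta^2\nu .\tag{9}$$

**Claim 12:** $\|\Delta'-P\Delta'Q\|_*\le5\beta\nu+2\eta/\beta$.

*Proof:* Obtain $G_t$ from $H_\ell[Y_t]$ by replacing each nonzero singular value with 1. Set $G=\mathbb E_tA_t^\top G_tA_t$. By construction $G=PGQ$. By (2) and Cauchy–Schwarz, $\|G\|\le1$.

We have $\langle G_t,Y_t\rangle=\|Y_t\|_{(\ell)}$. Using the definition of $\eta$ twice, and then Lemma 5,

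$$\langle G,\Delta\rangle\ge\mathbb E_t\|Y_t\|_{(\ell)}-\eta\ge\mathbb E_t\|A_t\Delta A_t^\top\|_{(\ell)}-2\eta\ge\|\Delta'\|_*-\beta^2\nu-2\eta .$$

By (9), $\langle G,\Delta''\rangle\le2\beta^2\nu$. Hence $\langle G,\Delta'\rangle\ge\|\Delta'\|_*-w$, where $w=3\beta^2\nu+2\eta$.

Let $\gamma_i=1-\|Pu_i\|_2\|Qv_i\|_2$. Since $u_i^\top Gv_i\le1-\gamma_i$, we obtain $\sum_{i\le\ell}\sigma_i\gamma_i\le w$.

Both $\|(I-P)u_i\|_2^2$ and $\|(I-Q)v_i\|_2^2$ are at most $2\gamma_i$. Therefore $\|u_iv_i^\top-Pu_iv_i^\top Q\|_*\le2\sqrt{2\gamma_i}$. Summing over $i$,

$$\|\Delta'-P\Delta'Q\|_*\le2\sum_{i\le\ell}\sigma_i\sqrt{2\gamma_i}\le2\sqrt{2w\nu}\le2\beta\nu+w/\beta .$$

Substituting the value of $w$ proves the claim. ■

The matrix $P\Delta'Q$ is feasible in step 2 of Lift, and its nuclear norm is at most $\nu$. By (9), (5) and Claim 12,

$$F(P\Delta'Q)\le\eta+2\beta^2\nu+(5\beta\nu+2\eta/\beta)+\beta^2\nu\le8\beta\nu+3\eta/\beta .$$

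Also $F(0)\le\eta+\nu$. The matrix $Z$ found by Lift thus has $F(Z)\le9\beta\nu+4\eta/\beta$. Applying Lemma 5 to $\Delta-Z$,

$$\begin{aligned}\|\Delta-Z\|_{(k)}&\le\mathbb E_t\|A_t(\Delta-Z)A_t^\top\|_{(k)}+\beta^2(\nu+\|Z\|_*)\\&\le\eta+F(Z)+\beta^2\nu\\&\le10\beta\nu+5\eta/\beta .\end{aligned}$$

Finally, Lift returns $Y=H_\rho[Z]$ with $\rho=k+k/\beta$. By Weyl's inequality,

$$\|Z-Y\|_{(k)}\le k\,\sigma_{\rho+1}(Z)\le k\,\sigma_{k/\beta+1}(\Delta)+k\,\sigma_{k+1}(Z-\Delta)\le\beta\nu+\|\Delta-Z\|_{(k)} .$$

The triangle inequality now gives $\|\Delta-Y\|_{(k)}\le21\beta\nu+10\eta/\beta$. ■

## VII. Concluding remarks

The results are asymptotic, and we report no experiments. The constants grow very rapidly with $1/\epsilon$ and $1/\delta$. The exponent $c_0$ has not been optimized, so the decoding bound is subquadratic only when $r$ is at most a small power of $n$.

Two questions remain open. First, Theorem 1 has constant column sparsity and Theorem 2 has optimal length, and we do not know whether one map can have both. Second, like the optimal expanders used in [1], our permutations are not explicit. A deterministic polynomial-time construction for Lemma 4 would turn Theorem 1 into a deterministic input-sparsity algorithm for nuclear-norm low-rank approximation that needs no precomputed table.
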